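\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]
\newtheorem{Cor}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\newcommand{\Uad}{\mathbb U_{ad}}
\allowdisplaybreaks

\begin{document}
\title[Optimal currents for the Landau-Lifshitz-Bloch equation]
{The set of optimal currents for the 2D and 3D Landau-Lifshitz-Bloch equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the set of global minimizers of the tracking problem for the Landau-Lifshitz-Bloch equation in a smooth bounded domain of $\R^n$, $n=2,3$, controlled by fixed coils with box-constrained currents. Fix any final time, the initial state zero, the constraint $|U|\le 1$, and a single coil whose $H^2$ profile satisfies an explicit generic rank condition. We prove that every nonempty compact subset of a Euclidean space is bi-Lipschitz equivalent to the set of optimal currents for suitable square integrable, time-dependent targets. Conversely, for every finite system of coils, under a smallness assumption if $n=3$, the set of optimal currents is bi-Lipschitz equivalent to such a compact set. The construction also gives targets for which the second-order sufficient condition fails at every optimal current, and targets with a unique optimal current at which the cost has no growth of finite order.
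\end{abstract}
\maketitle

\section{Introduction}

The Landau-Lifshitz-Bloch (LLB) equation was derived by Garanin \cite{G} for ferromagnets so hot that the length of the magnetization changes together with its direction. It is a standard model in heat-assisted magnetic recording, where an applied field writes a desired pattern into the material. Let $\Omega\subset\R^n$, $n=2,3$, be a smooth bounded domain with outer normal $\eta$, and let $\Omega_T=\Omega\times(0,T)$. Above the Curie temperature, and with normalized constants, the magnetization $m:\Omega_T\to\R^3$ satisfies
\begin{equation}\label{LLB}
\begin{cases}
m_t-\Delta m=m\times\Delta m+m\times u-(1+|m|^2)m+u &\text{in }\Omega_T,\\
\partial_\eta m=0\ \text{ on }\partial\Omega\times(0,T),\qquad m(0)=m_0 .
\end{cases}
\end{equation}
The field $u(x,t)=\sum_{i=1}^NU_i(t)B_i(x)$ is produced by fixed coils $B_i\in H^1(\Omega;\R^3)$. For given $a_i\le b_i$ in $L^2(0,T)$, the currents belong to the box
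$$\mathbb U_{a,b}=\{U\in L^2(0,T;\R^N):\ a_i\le U_i\le b_i\ \text{a.e.}\}.$$
Given targets $m_d\in L^2(\Omega_T)$ and $m_\Omega\in L^2(\Omega)$, one minimizes
\begin{equation}\label{cost}
\cI(U)=\frac12\|m-m_d\|^2_{L^2(\Omega_T)}+\frac12\|m(T)-m_\Omega\|^2_{L^2(\Omega)}+\frac12\int_0^T|U|^2\,dt .
\end{equation}

This problem was posed by Patnaik and Sakthivel \cite{PS}. They proved that the set $\cO$ of global minimizers is nonempty. They also proved that a minimizer satisfying a second-order condition is isolated, with quadratic growth of the cost, and that $\cO$ is a single point under a smallness condition on the adjoint state or on $T$ \cite[Theorems 2.6--2.8]{PS}. All three conditions involve the targets. We ask what can be said about $\cO$ when the targets are arbitrary. The equation and the cost are polynomial, so one might hope that $\cO$ is always finite, or at least has finitely many components.

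{\bf Earlier work on the LLB equation and on multiple minimizers.} Weak and strong solutions of the LLB equation were constructed in \cite{L,LST}. Stochastic and time optimal control problems for it are treated in \cite{GM,PS2}, and control by fixed coils is also studied for magneto-viscoelastic fluids in \cite{GKMS}. A criterion for global optimality in terms of the size of the adjoint state was given for semilinear elliptic equations in \cite{ADH}.

The closest results in the opposite direction are the following. Pighin \cite{P} constructed targets for which a semilinear elliptic problem has at least two global minimizers. Christof and Hafemeyer \cite{CH} proved that a tracking problem with a non-affine, weakly continuous control-to-state map has at least two minimizers for some desired state and desired control. A symmetry can also produce a whole orbit of minimizers. We know of no earlier description of all the solution sets of a nonconvex tracking problem for a partial differential equation.

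{\bf Contributions of this paper.} We give such a description. Take one generic coil, $m_0=0$, the bounds $|U|\le1$ and any $T>0$. As the targets vary, $\cO$ runs through all nonempty compact subsets of all Euclidean spaces, up to bi-Lipschitz equivalence (Theorem \ref{T1}). It can be a Cantor set, for example, or a ball of any dimension. Conversely, nothing else occurs for any system of coils covered by the well-posedness theory of \cite{PS} (Theorem \ref{T2}). Thus compactness and embeddability in a Euclidean space are exactly what is left of the uniqueness theorems for arbitrary targets. Our target $m_d$ is square integrable but unbounded near $t=T$. We make no realization claim for bounded or time-independent targets.

The mechanism is as follows. The current applied before a short final window stores a vector $\theta\in\R^k$ in the magnetization. Inside the window, the precession term $m\times u$ makes the switching function close to $r(t)+w(t)\cdot\theta$, where $r$ and $w$ are set by the targets. Each time this function exceeds $1$, the current saturates and the cost gains an adjustable function of one linear form in $\theta$. Infinitely many saturation intervals, accumulating at $T$, cancel all nonlinear errors exactly.

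Several tools are borrowed. We use a Lyapunov--Schmidt reduction and an iteration with frequency truncation in the manner of Nash \cite{N}. Fourier modes serve as ridge functions, as in \cite{B}. Switching times are frozen by a change of time, as is customary for bang-bang controls \cite{MBKK}. The proof of Theorem \ref{T2} follows the determining modes argument for stationary Navier--Stokes flows \cite{FT}.

Section \ref{S2} states the results. Section \ref{S3} rescales the problem and studies the adjoint system. Section \ref{S4} introduces the reduced problems, and Section \ref{S5} proves Theorem \ref{T1}. Theorem \ref{T2} is proved in Section \ref{S6}.

\section{Main Results, Function Spaces and Known Estimates}\label{S2}

\subsection{Main Results}
We write $\la\cdot,\cdot\ra$ for the inner product of $L^2(\Omega;\R^3)$, and $(\cdot,\cdot)$, $\|\cdot\|$ for the inner product and norm of $L^2(0,T;\R^N)$. Let $A=I-\Delta$ with Neumann boundary condition, and set
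\begin{align*}
\mathcal M&=L^2(0,T;H^3\cap D(A))\cap H^1(0,T;H^1),\\
\mathcal Y&=L^2(0,T;D(A))\cap C([0,T];H^1),\\
\mathcal Z&=L^2(0,T;H^1)\cap H^1(0,T;(H^1)^*).
\end{align*}
We always assume $m_0\in D(A)$. A solution of \eqref{LLB} in $\mathcal M$ is called regular. Let $\Uad$ be the set of $U\in\mathbb U_{a,b}$ that have a regular solution. Then $\cO$ denotes the set of minimizers of $\cI$ on $\Uad$, with the $L^2$ metric. Our condition on a coil $B$ is
\begin{equation}\label{rank}
B\in H^2(\Omega;\R^3),\qquad \dim\operatorname{span}\big\{(e^{-tA}B)\times B:\ 0<t<T\big\}=\infty .
\end{equation}

\begin{Thm}[Realization]\label{T1}
Let $T>0$, $N=1$, $m_0=0$, $a=-1$, $b=1$, and let the coil $B$ satisfy \eqref{rank}. Let $\mathbb B$ be the closed unit ball of $\R^d$, $d\ge1$. Let $f\in C^\infty(\R^d)$ be nonnegative, with nonempty zero set $K\subset\mathbb B$. Then there are targets $m_d\in L^2(\Omega_T)$ and $m_\Omega\in H^2(\Omega)$, a constant $c_*>0$ and a bi-Lipschitz embedding $\iota:\mathbb B\to\Uad$ such that
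$$\cO=\iota(K),\qquad \cI(\iota(v))=\min_{\Uad}\cI+c_*f(v)\quad\text{for all }v\in\mathbb B .$$
Moreover, $\sup_{\mathbb B}\|\iota(v)\|$ can be made arbitrarily small.
\end{Thm}

For $n=3$, the admissible set of \cite{PS} carries an additional smallness constraint on $U$. By the last assertion, the theorem also holds when that constraint is imposed.

\begin{Rem}
In every domain, the divergence-free and curl-free field $B=(x_1,-x_2,1)$ satisfies \eqref{rank}. Indeed, let $t_1,\dots,t_k\in(0,T)$ be distinct and suppose that $g=\sum c_ie^{-t_iA}B$ satisfies $g\times B=0$. The third component of $g$ is a constant $c$, so $g=cB$. Since $g$ satisfies the Neumann condition and $B$ does not, $g=0$. For the same reason, $B$ is not a finite sum of eigenfunctions. Hence $\sum c_ie^{-t_i\mu}=0$ for arbitrarily large $\mu$, and all $c_i$ vanish.

The Gram determinant of the fields $(e^{-t_iA}B)\times B$ is therefore a nonzero continuous polynomial in $B$. By Baire's theorem, \eqref{rank} holds on a residual subset of $H^2$.
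\end{Rem}

\begin{Rem}
Some condition on the coil is needed. If $B$ is constant and $m_0=0$, then $m=\rho(t)B$, and the optimality system is a locally Lipschitz system of two ordinary differential equations. Its solution is determined by $\rho(T)$. So $\cO$ injects continuously into $\R$ and contains no circle.
\end{Rem}

For the converse we use the standing assumption of \cite{PS}:
\begin{itemize}
\item[(H)] Either $n=2$, or $n=3$ and $\mathbb U_{a,b}$ lies in an open ball about $0$ on which the smallness condition of \cite[Theorem 2.2]{PS} holds.
\end{itemize}
If $m_0=0$, then (H) holds once the coils are multiplied by a small positive constant. This does not affect \eqref{rank}.

\begin{Thm}[Finite Dimensionality]\label{T2}
Assume {\rm(H)}, with any number of coils in $H^1$, and let $m_d\in L^2(\Omega_T)$, $m_\Omega\in L^2(\Omega)$. Then $\cO$ is compact, and finitely many Fourier cosine coefficients define a bi-Lipschitz embedding of $\cO$ into a Euclidean space.
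\end{Thm}

Every closed subset of $\R^d$ is the zero set of a smooth nonnegative function. The two theorems therefore give the following classification.

\begin{Cor}
In the setting of Theorem \ref{T1}, assume {\rm(H)}. A nonempty metric space is bi-Lipschitz equivalent to $\cO$ for some square integrable targets if and only if it is bi-Lipschitz equivalent to a compact subset of a Euclidean space.
\end{Cor}

Taking first a Cantor set for $K$, and then $f(v)=e^{-1/|v|^2}$, we obtain two limits on second-order theory.

\begin{Cor}
In the setting of Theorem \ref{T1}, the following hold.
\begin{enumerate}[(i)]
\item For some targets, $\cO$ is a Cantor set. Then quadratic growth, and hence the sufficient condition of \cite[Theorem 2.6]{PS}, fails at every optimal current.
\item For some targets, $\cO=\{\widetilde U\}$, but there are no $c,q>0$ such that $\cI(U)\ge\cI(\widetilde U)+c\|U-\widetilde U\|^q$ for all $U\in\Uad$ near $\widetilde U$.
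\end{enumerate}
\end{Cor}

\subsection{Known Estimates}
We use the following standard facts, valid for $n\le3$. We have $H^1\hookrightarrow L^6$, $\mathcal M\hookrightarrow C([0,T];H^2)$, and
\begin{equation}\label{prod}
\|g_1g_2\|_{H^l}\le C\|g_1\|_{H^2}\|g_2\|_{H^l}\qquad(l=0,1,2).
\end{equation}
The solutions of $z_t+Az=g$, $z(0)=0$, and of $-\phi_t+A\phi=g_1+g_2$ satisfy
\begin{equation}\label{MR}
\|z\|_{\mathcal M}\le C\|g\|_{L^2H^1},\qquad
\|\phi\|_{\mathcal Y}\le C\big(\|\phi(T)\|_{H^1}+\|g_1\|_{L^2L^2}+\|g_2\|_{L^1H^1}\big).
\end{equation}

\begin{Pro}[{\cite[Theorems 2.2--2.5, Lemmas 4.2 and 5.1]{PS}}]\label{known}
Regular solutions are unique. Under {\rm(H)}, we have $\Uad=\mathbb U_{a,b}$ and $\cO\ne\emptyset$. The state $m_U\in\mathcal M$ and the adjoint state $\phi_U\in\mathcal Z$ are then Lipschitz functions of $U\in\Uad$, and each $U\in\cO$ satisfies
\begin{equation}\label{VI}
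(U+\Upsilon(U),U'-U)\ge0\quad\forall\,U'\in\Uad,\qquad \Upsilon_i(U)=\la\phi_U,B_i+m_U\times B_i\ra .
\end{equation}
\end{Pro}
The proof of Theorem \ref{T1} uses only the first sentence of this proposition.

\section{Rescaled Problem and Adjoint System}\label{S3}

In Sections \ref{S3}--\ref{S5} the hypotheses of Theorem \ref{T1} hold, $k=d+1$, and $\ep>0$ is small. Constants may depend on $\Omega,T,B,k$ and the fields $\chi_i$ below. Unless stated otherwise, they do not depend on $\ep$, on $f$, on the profiles $r,w$, or on the stage $j$ of the construction.

\subsection{Choice of the Targets}
Let $\chi_0=\varphi B$, where $\varphi\in C_c^\infty(\Omega)$ and $\la\chi_0,B\ra=1$. The fields in \eqref{rank} are orthogonal to $B$. Hence there are $\chi_1,\dots,\chi_k\in C_c^\infty(\Omega;\R^3)$ with $\la\chi_i,B\ra=0$ such that, with
$$Lz=\big(\la\chi_i,z\times B\ra\big)_{i=1}^k,\qquad \mathbf e(t)=Le^{-(T-t)A}B,$$
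the components of $\mathbf e$ are linearly independent in $C[0,T]$. Define
$$W=[T-\ep^2,T],\qquad \sigma=\frac{T-t}{\ep^2},\qquad \Theta V=\int_0^{T-\ep^2}\mathbf e\,V\,dt .$$
The map $\Theta:L^2(0,T)\to\R^k$ has a right inverse $E$, bounded uniformly in $\ep$, whose values vanish on $W$.

Let $r\in H^1(0,T)$ and $w\in H^1(0,T;\R^k)$ vanish outside $W$, and let $\nu_*\in\R$. Our targets are
\begin{equation}\label{targets}
m_d=-\Psi_t+A\Psi,\qquad m_\Omega=\Psi(T)+\ep\nu_*B,\qquad \Psi=r\chi_0+\ep^{-1}\sum_{i=1}^kw_i\chi_i .
\end{equation}
From now on we write $U=\ep V$ and $m=\ep z$. The state equation becomes
$$z_t=-Az+\ep\cN(z)+VX(z),\qquad \cN(z)=z\times\Delta z-\ep|z|^2z,\qquad X(z)=B+\ep z\times B .$$
Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto $B^\perp$, and put
$$\nu(V)=\la z(T),B\ra/\la B,B\ra,\qquad \ell(V)=Lz(T).$$
Integration by parts gives $\int_0^T\la m,m_d\ra dt+\la m(T),\Psi(T)\ra=\int_0^T\la m_t+Am,\Psi\ra dt$. Since $\chi_0$ is pointwise parallel to $B$, we have $\la\Psi,X(z)\ra=r+w\cdot Lz$. Expanding the squares in \eqref{cost}, we obtain
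\begin{equation}\label{split}
\cI(\ep V)=\text{const}+\ep^2\Big[J(V)+\tfrac12\la B,B\ra\big(\nu(V)-\nu_*\big)^2\Big],
\end{equation}
where the functional
\begin{equation}\label{J}
J(V)=\tfrac12\|\Pi z(T)\|_{L^2}^2+\int_0^T\Big[\tfrac12V^2+\tfrac12\|z\|_{L^2}^2-\ep^{-1}(r+w\cdot Lz)V-\la\Psi,\cN(z)\ra\Big]dt
\end{equation}
does not depend on $\nu_*$.

Let $z^0$ solve $z^0_t+Az^0=VB$, $z^0(0)=0$, and set
$$Q(V)=\tfrac12\|V\|^2+\tfrac12\|z^0\|^2_{L^2(\Omega_T)}+\tfrac12\|\Pi z^0(T)\|^2_{L^2}.$$
The minimum of $Q$ under the conditions $V|_W=0$ and $\Theta V=\theta$ has the form $\frac12\theta\cdot\Lambda\theta$. The symmetric matrix $\Lambda$ is positive definite, and $\Lambda$, $\Lambda^{-1}$ stay bounded as $\ep\to0$. Our profiles will satisfy
\begin{equation}\label{size}
|r|\le2,\qquad \Big\|\sum_{i=1}^kw_i\chi_i\Big\|_{H^2}\le\Gamma:=1+2\sqrt k\,\limsup_{\ep\to0}|\Lambda|^{1/2}\Big(\sum_{i=1}^k\|\chi_i\|_{H^2}^2\Big)^{1/2}.
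\end{equation}
We assume this in the rest of the section. It implies $|w|\le C$ and
\begin{equation}\label{Psi}
\|\Psi\|_{L^\infty H^2}\le C/\ep,\qquad \|\Psi\|_{L^2H^2}\le C,\qquad \|\Psi\|_{L^1H^2}\le C\ep .
\end{equation}

\begin{Lem}\label{local}
There is $R_0$, depending only on $\Omega,T,B,\chi_0,\Gamma$, such that $J(V)>0$ whenever $\ep V\in\Uad$ and $\|V\|>R_0$.
\end{Lem}
\begin{proof}
Test \eqref{LLB} with $m$ and with $-\Delta m$. The term $m\times\Delta m$ drops out and the cubic term has a good sign. Hence $\frac d{dt}\|m\|_{H^1}^2\le CU^2(1+\|m\|_{L^2}^2)$. As $|U|\le1$, we get $\|m\|_{L^\infty H^1}\le C\|U\|\le C$. After one integration by parts in space,
$$\big|\la\Psi,\,U\,m\times B+m\times\Delta m-|m|^2m\ra\big|\le C\|\Psi\|_{H^2}\|U\| .$$
Also $|\int rU\,dt|\le2\ep\|U\|$. By \eqref{J} and \eqref{Psi}, $\ep^2J(V)\ge\frac12\|U\|^2-C\ep\|U\|$.
\end{proof}

Multiplying $\chi_1,\dots,\chi_k$ by a constant $c>0$ replaces $\Theta$ by $c\Theta$ and $\Lambda$ by $c^{-2}\Lambda$. It does not change $\Gamma$ or $R_0$. We may therefore assume that
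\begin{equation}\label{quarter}
|\Theta V|\le\tfrac14\qquad\text{whenever }\|V\|\le R_0 .
\end{equation}

\subsection{The Adjoint System and the Switching Function}
Fix $R_1>R_0$, independent of $\ep$, to be specified in Section \ref{S4}. Constants may now depend on $R_1$. To allow changes of time, we insert a weight $\kappa\in L^\infty(0,T)$ and consider
\begin{equation}\label{sys}
\begin{cases}
\ \ \,z_t=\kappa\big[-Az+\ep\cN(z)+VX(z)\big],& z(0)=0,\\
-\phi_t=\kappa\big[-A\phi+z+\cN'(z)^*\psi+VB\times\psi\big],&\phi(T)=\Pi z(T).
\end{cases}
\end{equation}
Here $\psi=\ep\phi-\Psi$ and $\cN'(z)^*\psi=\Delta(\psi\times z)+\Delta z\times\psi-\ep|z|^2\psi-2\ep(z\cdot\psi)z$. Define
$$q=\la\phi,X(z)\ra,\qquad P=w\cdot Lz-\ep q,\qquad p=r+P,\qquad \bar w(t)=\sup_{[t,T]}|w| .$$
We call $p$ the switching function.

\begin{Lem}\label{maps}
For $\|V\|<R_1+1$ and $\|\kappa-1\|_\infty$ small, system \eqref{sys} has a solution $(z,\phi)\in\mathcal M\times\mathcal Y$ that depends smoothly on $(V,\kappa,r)\in L^2(0,T)\times L^\infty(0,T)\times L^\infty(W)$. The solution and its derivatives of each order are uniformly bounded. For $t\in W$, the derivatives of order $l\ge0$ in these variables satisfy
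\begin{equation}\label{DP}
|D^lq(t)|\le C_l\,\ep\,(\sigma+\bar w(t)),\qquad |D^lP(t)|\le C_l\,(\sigma+\bar w(t)).
\end{equation}
For $\kappa=1$ we have $\nabla J(V)=V-p/\ep$.
\end{Lem}
\begin{proof}
Write the first equation as
$$z_t+Az=\kappa VB+(1-\kappa)Az+\ep\kappa\big(\cN(z)+Vz\times B\big).$$
By \eqref{prod}, the right side is a bounded polynomial map into $L^2H^1$. By \eqref{MR}, the equation is a uniform contraction on a large fixed ball of $\mathcal M$. The second equation is treated in the same way in $\mathcal Y$. The perturbation terms containing $\phi$ are small from $\mathcal Y$ to $L^2L^2$. By \eqref{Psi}, $\cN'(z)^*\Psi$ is bounded in $L^2L^2$ and $VB\times\Psi$ is bounded in $L^1H^1$. Implicit differentiation gives the bounds on the derivatives. Testing the linearized state equation with $\phi$ gives the formula for $\nabla J$.

The field $\Pi z(T)=z(T)-\nu B$ is orthogonal to $B$ in $L^2$, and it is pointwise orthogonal to $z(T)\times B$. Hence $q(T)=0$. When $q$ is differentiated, the two terms $\pm\ep V\la\phi,X\times B\ra$ cancel, and
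\begin{equation}\label{qt}
q_t=\kappa\Big[\la A\phi-z-\cN'(z)^*\psi,X\ra+\ep\big\la\phi,(-Az+\ep\cN(z))\times B\big\ra+V\,w\cdot L(z\times B)\Big].
\end{equation}
After an integration by parts in space, the first two terms are bounded by $C(1+\|\phi\|_{H^1}+\|\Psi\|_{H^1})\le C/\ep$. The integral of the last term over $(t,T)$ is at most $C\|w\|_{L^2(t,T)}\le C\ep\bar w(t)$. The expression is polynomial in $(z,\phi,V,\kappa,r)$, so its derivatives obey the same bounds. Integration from $t$ to $T$ gives \eqref{DP}.
\end{proof}

\begin{Lem}\label{model}
Let $\kappa=1$ and $\|V\|\le R_1$.
\begin{enumerate}[(a)]
\item With errors measured in the $C^2$ norm on this ball, $Lz(t)=\Theta V+O(\ep)$ uniformly for $t\in W$, and
\begin{equation}\label{Jmod}
J(V)=Q(V1_{W^c})+\int_W\Big[\tfrac12V^2-\ep^{-1}(r+w\cdot\Theta V)V\Big]dt+O(\ep).
\end{equation}
\item For $Y\in\ker\Theta$ and $t\in W$,
$$J''(V)[Y,Y]\ge\tfrac12\|Y\|^2,\qquad |D_VP(t)Y|\le C\ep(\sigma+\bar w(t))\|Y\| .$$
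\item Suppose $U(t)\in\{p(t),1\}$ a.e.\ in $W$. Then $|P-w\cdot\ell(V)|\le C\ep^2\sigma$ on $W$. On any subinterval of $W$ where $w$ is constant, $|dP/d\sigma|\le C\ep^2$.
\end{enumerate}
\end{Lem}
\begin{proof}
(a) The map $V\mapsto z-z^0\in\mathcal M$ is $O(\ep)$ in $C^2$. Since $|W|=\ep^2$, the part $V1_W$ contributes $O(\ep\|V\|)$ to $z^0$ in $C([0,T];L^2)$. Similarly, $z^0(t)-z^0(T)=O(\ep\|V\|)$ in $L^2$ for $t\in W$. This proves the first claim. For the second we use in addition $\|\ep^{-1}w\|\le C$, $\|\Psi\|_{L^1L^2}\le C\ep$, and the fact that $\cN$ is a bounded polynomial map from $\mathcal M$ to $L^\infty L^2$.

(b) This follows from (a) and \eqref{DP}.

(c) The function $p$ is bounded, hence so is $U$ on $W$. As $LB=0$,
$$\tfrac d{dt}Lz=L(-Az+\ep\cN(z))+U\,L(z\times B)$$
is bounded on $W$. By \eqref{qt}, so is $\ep q_t$. Both claims follow, because $q(T)=0$.
\end{proof}

\section{The Reduced Problems}\label{S4}

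\subsection{Construction of the Profiles}
Put $s_j=\ep^{(1.01)^j/3}$ for $j\ge-1$, and define
$$\delta_j=s_j^{3/4},\qquad \lambda_j=s_j^{-1/(50(k+3))},\qquad \Xi_j=\{\xi\in\mathbb Z^k:0<|\xi|\le\lambda_j\},\qquad M_j=\#\Xi_j,$$
$$h_j=\frac{s_j}{10M_j},\qquad \omega_j=\frac1{5k}\sum_{i\ge j}s_i^{5/2},\qquad \omega_j'=\frac1{10k}\sum_{i\ge j}s_i^{7/4}.$$
The set $\Xi_j$ is invariant under permutations and sign changes of the coordinates. Hence, for $\zeta\in\R^k$ and $y_\xi=\xi\cdot\zeta/|\xi|$,
\begin{equation}\label{sym}
\sum_{\Xi_j}y_\xi=\sum_{\Xi_j}y_\xi^3=0,\qquad \sum_{\Xi_j}y_\xi^2=\frac{M_j}k|\zeta|^2 .
\end{equation}

We define $r$ and $w$ as functions of $\sigma\in[0,1]$. On $[\frac12,1]$ let
$$r=0,\qquad w=\big(\Lambda-\tfrac73\omega_0I\big)^{1/2}\big(2\sin(2\pi l\sigma)\big)_{l=1}^k .$$
For $j\ge0$, divide the \emph{block} $I_j=\{s_j\le\sigma\le2s_j\}$ into $M_j$ equal \emph{cells}, indexed by $\xi\in\Xi_j$. On each cell use the affine coordinate $\tau\in[-5,5]$ with $d\sigma=h_j\,d\tau$, and set
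$$w=\delta_j\min(1,5-|\tau|)\frac{\xi}{|\xi|},\qquad r=1+\delta_j\big(\beta(\tau)+g_\xi(\tau)\big),\qquad \beta(\tau)=\max(2-|\tau|,-2).$$
Here $g_\xi(\tau)=H_\xi''(\tau-2)$. The functions $H_\xi\in C_c^\infty(-2,2)$ also depend on $j$ and will be chosen in Section \ref{S5}. They will satisfy
\begin{equation}\label{H}
\|H_\xi\|_{C^l}\le\bar C_l\,s_j^{1/8}\lambda_j^{k+l},\qquad\text{and hence}\qquad \|g_\xi\|_{C^l}\le\bar C_{l+2}\,s_j^{1/10}\lambda_j^{l-1},
\end{equation}
for all $l\ge0$, with $\bar C_l$ depending only on $k$ and $l$.

On the \emph{gaps} $[2s_{j+1},s_j]$ and $[2s_0,\frac12]$, let $w=0$ and interpolate $r$ affinely. Checking the endpoints shows that
\begin{equation}\label{gap}
0\le r\le1-\sigma\qquad\text{on the gaps.}
\end{equation}
At $\sigma=0$ put $r=1$ and $w=0$. The integral of $|r_\sigma|^2+|w_\sigma|^2$ over $[2s_{j+1},2s_j]$ is at most $CM_j^2s_j^{1/2}\le Cs_j^{1/4}$. So $r,w\in H^1$, and \eqref{size} holds for small $\ep$.

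Let $r_j$ be the profile obtained by putting $g_\xi=0$ in the blocks $I_j,I_{j+1},\dots$, and let $J_j$ be the corresponding functional \eqref{J}. Since $\int_{-5}^5\min(1,5-|\tau|)^2d\tau=26/3$, the identities \eqref{sym} give
\begin{equation}\label{balance}
\int_0^1r_0\,w\,d\sigma=0,\qquad \int_0^1(w\cdot\theta)^2d\sigma=\theta\cdot\Lambda\theta+2\omega_0|\theta|^2 .
\end{equation}

\subsection{Minimization with Prescribed Moments}
For $|\theta|<3/8$ and $j\ge0$ consider
\begin{equation}\label{Pj}
\min\big\{J_j(V):\ \Theta V=\theta,\ \ \|V\|\le R_1,\ \ \ep V\le1\text{ on }I_0\cup\dots\cup I_{j-1}\big\}.
\end{equation}
By Lemma \ref{model}(b) this problem is strongly convex. Let $V_j(\theta)$ be its solution and $F_j(\theta)$ its value, and put $\nu_j=\nu(V_j)$, $\ell_j=\ell(V_j)$. For every feasible $V$,
\begin{equation}\label{growth}
J_j(V)\ge F_j(\theta)+\tfrac14\|V-V_j(\theta)\|^2 .
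\end{equation}
Strong convexity also gives the following stability property. If $\bar V$ is feasible and $(\nabla J_j(\bar V),V-\bar V)\ge-\mathcal E\|V-\bar V\|$ for all feasible $V$, then
\begin{equation}\label{stab}
\|V_j(\theta)-\bar V\|\le4\mathcal E,\qquad 0\le J_j(\bar V)-F_j(\theta)\le\mathcal E^2 .
\end{equation}

By \eqref{Jmod}, $\|\nabla J_j(E\theta)\|\le C_*$ for small $\ep$, with $C_*$ independent of $R_1$. We fix $R_1>R_0+\sup_\ep\|E\|+4C_*+1$. Then \eqref{stab} gives $\|V_j(\theta)\|<R_1-1$. The same bound holds for the minimizer of the explicit part of \eqref{Jmod} under the condition $\Theta V=\theta$. Minimizing that part and using \eqref{balance}, we obtain
\begin{equation}\label{F0}
F_0(\theta)=\tfrac12\theta\cdot\Lambda\theta-\tfrac12\int_0^1(r_0+w\cdot\theta)^2d\sigma+O(\ep)=\text{const}-\omega_0|\theta|^2+O(\ep).
\end{equation}

The norm constraint in \eqref{Pj} is inactive. So $V_j(\theta)$ is the only feasible control that satisfies, for some $\mu\in\R^k$,
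\begin{equation}\label{KKT}
V+q=\mu\cdot\mathbf e\ \text{ outside }W,\qquad
U=\begin{cases}\min(p,1)&\text{on }I_0\cup\dots\cup I_{j-1},\\ p&\text{on the rest of }W.\end{cases}
\end{equation}
Here $\mu=E^*\nabla J_j(V)$ is bounded, so $|V_j(\theta)|\le C$ outside $W$. Applying \eqref{stab} to $V_j(\theta)+E(\theta'-\theta)$ for $\theta'$ near $\theta$ shows that $V_j$ is Lipschitz, uniformly in $j$. By Lemma \ref{model}(a),
\begin{equation}\label{ell}
\sup|\ell_j-\mathrm{id}|+\operatorname{Lip}(\ell_j-\mathrm{id})\le C\ep .
\end{equation}

Now let $V$ be any control as in Lemma \ref{model}(c), with $|\Theta V|<3/8$. On the cell $\xi$ of a block $I_i$ we have $p\le1-\delta_i$ for $|\tau|\ge4$. For $|\tau|\le4$,
\begin{equation}\label{cell}
\frac{p-1}{\delta_i}=\beta+g_\xi+y_\xi+\varrho,\qquad y_\xi=\frac{\xi\cdot\ell(V)}{|\xi|}\in[-\tfrac12,\tfrac12],\qquad |\varrho|+|\varrho_\tau|\le Cs_i^{1/4}.
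\end{equation}
By \eqref{H}, this function has slope at least $\frac12$ on $[-4,0]$ and at most $-\frac12$ on $[0,4]$. Hence $p-1$ has exactly two zeros in the cell. They satisfy $1<|\tau|<3$, and $p>1$ exactly between them.

\subsection{Smoothness of the Reduced Functions}
The projection in \eqref{KKT} is not smooth. Nevertheless the reduced functions are smooth, and each further derivative costs only one power of the largest frequency used so far.

\begin{Lem}\label{smooth}
The functions $F_j,\nu_j,\ell_j$ and $\ell_j^{-1}$ are smooth. For $l\ge1$, their derivatives of order $l$ are bounded by $C_l\lambda_{j-1}^{l-1}$.
\end{Lem}
\begin{proof}
Write $\lambda=\lambda_{j-1}$. Call a map between Banach spaces \emph{tame} at a point if it is smooth near that point and its derivatives of order $l\ge1$ at the point are bounded by $C_l\lambda^{l-1}$. The size of the neighborhood plays no role. Dilating both the source and the target by $\lambda$ turns tameness into boundedness of each derivative. Hence compositions of tame maps are tame. So are implicit and inverse functions, when the relevant linearization has a uniformly bounded inverse.

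Fix $\theta^0$ and let $V^0=V_j(\theta^0)$, with switching function $p^0$. Let $\mathcal A$ be the part of $I_0\cup\dots\cup I_{j-1}$ where $p^0>1$. Denote its finitely many endpoints by $t_i$, their cell coordinates by $\tau_i$, and the amplitudes of their blocks by $\delta_{(i)}$.

\smallskip\noindent\underline{\textit{Step-I}}: Prescribed switching times.

Let $\alpha=(\alpha_i)$ be small in the maximum norm. Let $\gamma_\alpha$ be the change of time given in cell coordinates by $\tau\mapsto\tau+\alpha_i(1-|\tau-\tau_i|)$ for $|\tau-\tau_i|\le1$, and equal to the identity elsewhere. These intervals are disjoint. On each of them $w$ is constant and $\beta$ is affine. Thus $w\circ\gamma_\alpha=w$, and by \eqref{H} the map
$$\alpha\mapsto(\gamma_\alpha',\,r_j\circ\gamma_\alpha)\in L^\infty\times L^\infty$$
is tame at $0$.

If $V=\widetilde V\circ\gamma_\alpha^{-1}$, then $\Theta V=\Theta\widetilde V$, and $(z,\phi)\circ\gamma_\alpha$ is the solution of \eqref{sys} with data $(\widetilde V,\gamma_\alpha',r_j\circ\gamma_\alpha)$. Also, $J_j(V)$ is given by \eqref{J} for these data, with $dt$ replaced by $\gamma_\alpha'\,dt$. By Lemma \ref{maps}, $J_j(\widetilde V\circ\gamma_\alpha^{-1})$ and its gradient in $\widetilde V$ are tame functions of $(\widetilde V,\alpha)$ at $(V^0,0)$.

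We seek a critical point of this functional on the affine space
$$V^0+E(\theta-\theta^0)+\{Y\in\ker\Theta:\ Y=0\text{ on }\mathcal A\}.$$
By \eqref{KKT}, $V^0$ is such a point for $(\theta,\alpha)=(\theta^0,0)$. Lemma \ref{model}(b) and the implicit function theorem give a tame family $\widetilde V(\theta,\alpha)$. The control $V^{\theta,\alpha}=\widetilde V(\theta,\alpha)\circ\gamma_\alpha^{-1}$ is critical for $J_j$ under the conditions $\Theta V=\theta$ and $\ep V=1$ on $\gamma_\alpha(\mathcal A)$. Let $p^{\theta,\alpha}$ be its switching function, and put
$$\mathcal G_i(\theta,\alpha)=\big(p^{\theta,\alpha}(\gamma_\alpha(t_i))-1\big)/\delta_{(i)} .$$
This is the sum of $(\beta+g_\xi)(\tau_i+\alpha_i)$ and of $P(t_i)/\delta_{(i)}$, with $P$ evaluated at the time-changed data. At $t_i$ we have $\sigma+\bar w\le3\delta_{(i)}$. By \eqref{H} and \eqref{DP}, $\mathcal G$ is tame in the maximum norm. Also $\mathcal G(\theta^0,0)=0$.

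\smallskip\noindent\underline{\textit{Step-II}}: The matrix $\partial_\alpha\mathcal G(\theta^0,0)$ is diagonal, with entries of modulus at least $\frac12$.

In this step the $O$-terms need not be uniform in $\ep$ or $j$. Let $\bar V$ equal $1/\ep$ on $\gamma_\alpha(\mathcal A)$, $p^0/\ep$ on the rest of $W$, and $V^0$ outside $W$. Then $\bar V-V^0$ is $O(|\alpha|)$ and is supported in a set of measure $O(|\alpha|)$. Therefore, in $L^2$,
$$\bar V-V^0=O(|\alpha|^{3/2}),\qquad \nabla J_j(\bar V)=\bar V-p^0/\ep+O(|\alpha|^{3/2}).$$
The function $\bar V-p^0/\ep$ is orthogonal to every $Y\in\ker\Theta$ that vanishes on $\gamma_\alpha(\mathcal A)$. Strong convexity now gives $\|V^{\theta^0,\alpha}-\bar V\|=O(|\alpha|^{3/2})$. The map $V\mapsto p$ is Lipschitz from $L^2$ to $C[0,T]$, so
$$\mathcal G_i(\theta^0,\alpha)=\big(p^0(\gamma_\alpha(t_i))-1\big)/\delta_{(i)}+O(|\alpha|^{3/2}).$$
The first term depends only on $\alpha_i$. The claim follows from the slope bounds after \eqref{cell}.

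\smallskip\noindent\underline{\textit{Step-III}}: Conclusion.

By Step-II, the equation $\mathcal G=0$ has a tame solution $\alpha(\theta)$. The control $V^{\theta,\alpha(\theta)}$ satisfies the hypothesis of Lemma \ref{model}(c). Hence the points $\gamma_\alpha(t_i)$ are the only zeros of $p-1$ in the constrained blocks, and $p>1$ there exactly on $\gamma_\alpha(\mathcal A)$. So \eqref{KKT} holds, and this control is $V_j(\theta)$. It follows that $F_j,\nu_j,\ell_j$ are tame at $\theta^0$. By \eqref{ell}, $\ell_j$ is injective and its inverse is tame. For $j=0$ there are no switching times, and Step-I suffices.
\end{proof}

\subsection{Effect of One Block}

\begin{Lem}\label{block}
Let $\zeta=\ell_j(\theta)$ and $y_\xi=\xi\cdot\zeta/|\xi|$, and omit the index $j$ from $s,\delta,h$. Then $\|V_{j+1}(\theta)-V_j(\theta)\|\le Cs^{5/4}$, and, with constants independent of $\theta$,
\begin{align}
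F_{j+1}-F_j&=\mathrm{const}+\frac{s^{5/2}}{5k}|\zeta|^2+\delta^2h\sum_{\Xi_j}H_\xi(y_\xi)+O(s^{5/2+1/5}),\label{dF}\\
\frac{\nu_{j+1}-\nu_j}{\ep}&=\mathrm{const}-\frac{s^{7/4}}{10k}|\zeta|^2-\delta h\sum_{\Xi_j}H'_\xi(y_\xi)+O(s^{7/4+1/5}).\label{dnu}
\end{align}
\end{Lem}
\begin{proof}
Let $V=V_j(\theta)$, let $p$ be its switching function for the profile $r_j$, and let $r^\sharp=r_{j+1}-r_j$. Define $\bar V=V+D$ by $\ep\bar V=\min(p+r^\sharp,1)$ on $I_j$ and $D=0$ elsewhere. On a cell of $I_j$, with $u=(p-1)/\delta$ and $g=g_\xi$, we have $\ep D=\delta\big(g-(u+g)_+\big)$. Hence
$$\Theta D=0,\qquad \|D\|\le Cs^{5/4},\qquad \|D\|_{L^1}\le C\ep\delta s,\qquad \|r^\sharp\|_{L^1}\le C\ep^2\delta s .$$
In particular, $\bar V$ is feasible at stage $j+1$.

\smallskip\noindent\underline{\textit{Step-I}}: $\bar V$ is almost optimal.

By Lemma \ref{model}(b), for $\|V'\|\le R_1$ and $Y\in\ker\Theta$,
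\begin{equation}\label{hess}
\big|J_j''(V')[D,Y]-(D,Y)\big|=\ep^{-1}\Big|\int D(t)\,\big(D_VP(t)Y\big)\,dt\Big|\le C\ep\delta^2s\,\|Y\| .
\end{equation}
Next, with $\mathfrak n=\la\chi_0,\cN(z)\ra$,
\begin{equation}\label{JJ}
J_{j+1}(V')-J_j(V')=-\ep^{-1}(r^\sharp,V')-(r^\sharp,\mathfrak n).
\end{equation}
We have $\mathfrak n_t=\la\cN'(z)^*\chi_0,z_t\ra$, so the map $V'\mapsto\mathfrak n\in H^1(0,T)$ has a bounded derivative. The function $r^\sharp$ has mean zero on each cell, and a cell lasts at most $\ep^2s$. Hence the gradient of $(r^\sharp,\mathfrak n)$ has norm at most $C\ep^3\delta s^{3/2}$. At $V'=\bar V$ we have $\|z_t\|_{L^2}\le C/\ep$ on $W$, and so $|(r^\sharp,\mathfrak n)|\le C\delta s^2$ there.

It follows that, as a functional on $\ker\Theta$, $\nabla J_{j+1}(\bar V)$ differs by at most $C\ep s^{9/4}$ from
$$Z=\nabla J_j(V)+D-r^\sharp/\ep=\bar V-(p+r^\sharp)/\ep .$$
By \eqref{KKT} and the definition of $\bar V$, $(Z,V'-\bar V)\ge0$ for every $V'$ feasible at stage $j+1$. Thus \eqref{stab} gives
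\begin{equation}\label{close}
\|V_{j+1}(\theta)-\bar V\|\le C\ep s^{9/4},\qquad |F_{j+1}(\theta)-J_{j+1}(\bar V)|\le Cs^{9/2}.
\end{equation}
This proves the first assertion.

\smallskip\noindent\underline{\textit{Step-II}}: The value.

Since $\nabla J_j(V)=0$ on $I_j$, the relations \eqref{hess}--\eqref{close} and $\int g\,d\tau=0$ give
\begin{align*}
F_{j+1}-F_j&=\tfrac12\|D\|^2-\ep^{-1}(r^\sharp,\bar V)+O(s^{11/4})\\
&=\delta^2h\sum_{\Xi_j}\int_{-4}^4\Big[\tfrac12(u+g)_+^2-\tfrac12g^2-gu\Big]d\tau+O(s^{11/4}).
\end{align*}
The profile $r_j$ has no perturbation on $I_j$, so \eqref{cell} gives $u=\beta+y_\xi+O(s^{1/4})$. By \eqref{H}, $g^2=O(s^{1/5})$. Also $\int g\,(\beta+y_\xi)\,d\tau=0$, since $\beta$ is affine on $(0,4)$. Up to $O(s^{1/5})$, each integral therefore equals
$$\int_{-4}^4\Big[\tfrac12(\beta+y_\xi)_+^2+g\,(\beta+y_\xi)_+\Big]d\tau=\tfrac13(2+y_\xi)^3+H_\xi(y_\xi).$$
Now \eqref{sym} and $hM_j=s/10$ give \eqref{dF}.

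\smallskip\noindent\underline{\textit{Step-III}}: The terminal moment.

We have $\frac d{dt}\la z,B\ra=V\la B,B\ra+\la-Az+\ep\cN(z),B\ra$. The states of $V$ and $\bar V$ agree until time $T-2\ep^2s$, and afterwards they differ by $O(\|D\|)$ in $H^2$. With \eqref{close}, this gives
$$\nu_{j+1}-\nu_j=\int D\,dt+O(\ep s^{9/4})=-\ep\delta h\sum_{\Xi_j}\int_{-4}^4(u+g)_+\,d\tau+O(\ep s^{9/4}).$$
The signs of $\beta+y_\xi$ and $\beta+y_\xi+g$ differ only on a set of measure $O(\|g\|_\infty)$. Up to $O(s^{1/5})$, each integral therefore equals
$$\int_{\{\beta+y_\xi>0\}}(\beta+y_\xi+g)\,d\tau=(2+y_\xi)^2+H_\xi'(y_\xi).$$
This and \eqref{sym} prove \eqref{dnu}.
\end{proof}

\section{Realization of a Prescribed Set of Optima}\label{S5}

\subsection{Exact Correction}
Set $S=\nu_0-\ep\omega_0'|\ell_0|^2$. This smooth function of $\theta$ does not depend on the functions $H_\xi$. Fix $\vartheta\in C_c^\infty(-2,2)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-1,1]$.

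\begin{Pro}\label{exact}
Let $\ep$ be sufficiently small. For every $f_1\in C^\infty(\R^k)$ there are $c>0$ and functions $H_\xi$ satisfying \eqref{H} with the following properties. On $\{|\theta|\le\frac14\}$ the maps $V_j$ converge uniformly to a Lipschitz map $V_\infty$, and there are constants $F_*,S_*$ such that
\begin{equation}\label{limit}
J(V_\infty(\theta))=F_*+cf_1(\theta),\qquad \nu(V_\infty(\theta))=S_*+S(\theta).
\end{equation}
\end{Pro}
\begin{proof}
Fix an integer $l$, depending only on $k$, such that $l/101-k\ge300(k+3)$. Since $\lambda_{j-1}=\lambda_j^{100/101}$, we have $\lambda_{j-1}^l\lambda_j^{k-l}\le s_j^6$. Choose $c$ so that $cf_1$ has $C^l$ norm at most $\ep$ on the unit ball. Put $\rho_j=\frac14+2^{-j-4}$ and
$$\mathcal R^1_j=F_j+\omega_j|\ell_j|^2-cf_1,\qquad \mathcal R^2_j=\ep^{-1}(\nu_j-S)-\omega_j'|\ell_j|^2 .$$
These functions depend only on the choices made in the blocks $I_0,\dots,I_{j-1}$. We arrange by induction that
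\begin{equation}\label{ind}
\operatorname{osc}\mathcal R^1_j\le s_j^{5/2+1/8},\qquad \operatorname{osc}\mathcal R^2_j\le s_j^{7/4+1/8}\qquad\text{on }\{|\theta|\le\rho_j\}.
\end{equation}
For $j=0$ this follows from \eqref{F0}, $\ep=s_0^3$ and $\mathcal R^2_0=0$.

Assume \eqref{ind} for some $j$. Take a cutoff $0\le\vartheta_j\le1$ supported in $\{|\theta|<\rho_j\}$ and equal to $1$ for $|\theta|\le\rho_{j+1}$, with derivatives of order $i$ bounded by $C_i2^{ji}\le C_i\lambda_{j-1}^i$. For $\mathsf a=1,2$ define
$$\Phi_{\mathsf a}=\big[\vartheta_j\,(\mathcal R^{\mathsf a}_j-\mathcal R^{\mathsf a}_j(0))\big]\circ\ell_j^{-1}.$$
By \eqref{ell}, these functions extend by zero to smooth real functions on the torus $[-\pi,\pi]^k$. Lemma \ref{smooth} gives $\|\Phi_{\mathsf a}\|_{C^l}\le C\ep^{-1}\lambda_{j-1}^l$. As $\ep\ge s_j^3$, their Fourier coefficients satisfy
\begin{equation}\label{tail}
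\sum_{|\xi|>\lambda_j}|\widehat\Phi_{\mathsf a}(\xi)|\le C\ep^{-1}\lambda_{j-1}^l\lambda_j^{k-l}\le Cs_j^3 .
\end{equation}
For the cells of the block $I_j$, choose
$$H_\xi(y)=\vartheta(y)\operatorname{Re}\big(c_\xi e^{\mathrm i|\xi|y}\big),\qquad c_\xi=-\frac{\widehat\Phi_1(\xi)}{\delta_j^2h_j}+\frac{\widehat\Phi_2(\xi)}{\mathrm i|\xi|\,\delta_jh_j}.$$
By \eqref{ind}, $|c_\xi|\le20M_js_j^{1/8}$. So \eqref{H} holds with constants that depend only on $k$ and the order of the derivative. Pairing $\xi$ with $-\xi$, we find
$$\delta_j^2h_j\sum_{\Xi_j}H_\xi(y_\xi)=-\sum_{\Xi_j}\widehat\Phi_1(\xi)e^{\mathrm i\xi\cdot\zeta},\qquad
\delta_jh_j\sum_{\Xi_j}H'_\xi(y_\xi)=\sum_{\Xi_j}\widehat\Phi_2(\xi)e^{\mathrm i\xi\cdot\zeta}.$$
Insert these identities in Lemma \ref{block}. The terms in $|\zeta|^2$ cancel against the changes of $\omega_j$ and $\omega_j'$. Replacing $\ell_j$ by $\ell_{j+1}$ in the remaining quadratic terms costs $O(s_j^3)$. By \eqref{tail}, on $\{|\theta|\le\rho_{j+1}\}$ we obtain
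$$\operatorname{osc}\mathcal R^1_{j+1}\le Cs_j^{2.7},\qquad \operatorname{osc}\mathcal R^2_{j+1}\le Cs_j^{1.95}.$$
Since $1.01\cdot2.625<2.7$ and $1.01\cdot1.875<1.95$, this gives \eqref{ind} for $j+1$, provided $\ep$ is below a threshold independent of $j$ and $f_1$.

By Lemma \ref{block}, the uniformly Lipschitz maps $V_j$ converge uniformly. Since $r_j\to r$ uniformly, $J_j\to J$ uniformly on $\{\|V\|\le R_1\}$. Letting $j\to\infty$ in \eqref{ind} proves \eqref{limit}.
\end{proof}

\subsection{Global Optimality}

\begin{proof}[Proof of Theorem \ref{T1}]
\noindent\underline{\textit{Step-I}}: Admissibility.

Fix $\rho\in(0,\frac14)$, independent of $\ep$, such that $\rho\sup|w|\le\frac14$, and let $|\theta|\le\rho$. We claim that, for small $\ep$ and any $H_\xi$ satisfying \eqref{H}, the current $U=\ep V_j(\theta)$ satisfies $|U|\le1$ outside the blocks $I_j,I_{j+1},\dots$. Outside $W$ we have $|U|\le C\ep$. For $\sigma\in[\frac12,1]$, Lemma \ref{model}(c) and \eqref{ell} give $|U|\le\frac14+C\ep$. On the gaps, the same lemma and \eqref{gap} give $-C\ep^2\le U\le1-\sigma+C\ep^2\sigma\le1$. On the constrained blocks, $0\le U\le1$ by \eqref{KKT} and Lemma \ref{model}(c). This proves the claim. We now fix $\ep$ so small that it and Proposition \ref{exact} hold.

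\smallskip\noindent\underline{\textit{Step-II}}: Choice of $f_1$ and $\nu_*$.

On $\{|\theta|<\rho\}$, the function $S$ is either constant or has a regular point. In both cases there is a smooth embedding $\Sigma$ of the closed ball of radius $3$ in $\R^d\times\R=\R^k$ into $\{|\theta|<\rho\}$ such that $S(\Sigma(v,0))$ does not depend on $v$. Define
$$f_1(\Sigma(v,v'))=\vartheta(|(v,v')|)\big(f(v)+v'^2\big)+1-\vartheta(|(v,v')|),$$
and $f_1=1$ outside the image of $\Sigma$. Then $f_1$ is smooth and nonnegative, its zero set is $\Sigma(K\times\{0\})$, and $f_1(\Sigma(v,0))=f(v)$ for $v\in\mathbb B$. Apply Proposition \ref{exact}, put $\nu_*=S_*+S(\Sigma(0,0))$, and define the targets by \eqref{targets}. Since $r,w\in H^1$, we have $m_d\in L^2(\Omega_T)$ and $m_\Omega\in H^2(\Omega)$.

Let $\iota(v)=\ep V_\infty(\Sigma(v,0))$. By Step-I and Lemma \ref{maps}, $\iota(v)\in\Uad$. Also $\|\iota(v)\|\le R_1\ep$. The map $\iota$ is bi-Lipschitz, because $V_\infty$ is Lipschitz and $\Theta V_\infty(\theta)=\theta$. By \eqref{limit}, the bracket in \eqref{split} equals $F_*+cf(v)$ at $\iota(v)$.

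\smallskip\noindent\underline{\textit{Step-III}}: Comparison with all admissible currents.

Let $\ep V\in\Uad$ and $\|V\|\le R_0$. By \eqref{quarter}, $\theta=\Theta V$ satisfies $|\theta|\le\frac14$, and $V$ is feasible in \eqref{Pj} for every $j$. Passing to the limit in \eqref{growth} gives
$$J(V)\ge F_*+cf_1(\theta)+\tfrac14\|V-V_\infty(\theta)\|^2 .$$
Thus $J(V)\ge F_*$, with equality only if $\ep V\in\iota(K)$. The choice $V=0$ shows that $F_*\le J(0)=0$. If $\ep V\in\Uad$ and $\|V\|>R_0$, then Lemma \ref{local} gives $J(V)>0\ge F_*$.

Hence the bracket in \eqref{split} has minimum $F_*$ over the admissible currents, attained exactly on $\iota(K)$. The theorem follows with $c_*=c\ep^2$.
\end{proof}

\section{Finite Dimensionality of the Set of Optima}\label{S6}

\begin{proof}[Proof of Theorem \ref{T2}]
The functions $\Upsilon_i$ of Proposition \ref{known} satisfy
$$\tfrac d{dt}\Upsilon_i(U)=\la\partial_t\phi_U,B_i+m_U\times B_i\ra_{(H^1)^*\times H^1}+\la\phi_U,\partial_tm_U\times B_i\ra .$$
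By \eqref{prod} and $H^1\hookrightarrow L^4$, the map $m\mapsto m\times B_i$ is bounded from $\mathcal M$ to $L^\infty H^1\cap H^1L^2$. Also $\mathcal Z\hookrightarrow C([0,T];L^2)$. Proposition \ref{known} therefore shows that $\Upsilon$ is Lipschitz from the bounded set $\Uad$ to $H^1(0,T;\R^N)$. Let $C_\Upsilon$ be its Lipschitz constant.

Let $\mathbb P_l$ be the componentwise orthogonal projection onto the span of $\cos(i\pi t/T)$, $0\le i<l$. Then $\|(I-\mathbb P_l)g\|\le\frac T{\pi l}\|g_t\|$ for $g\in H^1$. Let $U,U'\in\cO$ and $Y=U-U'$. Adding the two inequalities \eqref{VI}, we get
$$\|Y\|^2\le-(\Upsilon(U)-\Upsilon(U'),Y)\le C_\Upsilon\|Y\|\,\|\mathbb P_lY\|+\frac{C_\Upsilon T}{\pi l}\|Y\|^2 .$$
For $l\ge2C_\Upsilon T/\pi$, this gives $\|\mathbb P_lY\|\le\|Y\|\le2C_\Upsilon\|\mathbb P_lY\|$. Thus $\mathbb P_l$ is a bi-Lipschitz embedding of $\cO$ into a space of dimension $Nl$. The set $\cO$ is bounded, and it is closed because $\cI$ is continuous. Hence it is compact.
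\end{proof}

\end{document}
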